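# The Exact Minimax Rate of Bandit Convex Optimization with Strongly-Convex and Smooth Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-stochastic bandit convex optimization in dimension $d$ over $T$ rounds, with strongly convex and smooth losses of condition number $\kappa$. Ito proved a regret bound with leading term $O(d\sqrt{\kappa T\log T})$ for comparators away from the boundary, and $O(d^{3/2}\sqrt{\kappa T\log T})$ in general. We prove the bound
$$O\Big(d\sqrt{(\kappa+\log T)\,T}\Big)$$
for every convex body and every comparator, with a universal constant and no lower-order term. The same bound holds when $\kappa$ is measured relative to an arbitrary known convex function, so it also covers losses that are neither smooth nor strongly convex. We then show that both terms under the root are necessary. For $2\le\kappa\le d$ and polynomially large $T$, the bound is tight up to a universal constant on one fixed, well-rounded body, with the curvature parameters held fixed. The lower bound in $\kappa$ uses an adaptive environment, and we do not claim that our algorithm runs in polynomial time.

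## 1 Introduction

In bandit convex optimization (BCO), a player repeatedly picks a point $a_t$ of a convex body $\mathcal K\subseteq\mathbb R^d$ while an environment picks a convex loss $f_t:\mathcal K\to[-1,1]$. The player learns only the number $f_t(a_t)$. After $T$ rounds, its regret against $x^*\in\mathcal K$ is
$$R_T(x^*)=\sum_{t=1}^T\big(f_t(a_t)-f_t(x^*)\big).$$
No statistical assumption is made on the losses. For general convex losses, the best known upper bound is $\tilde O(d^{3/2}\sqrt T)$ [Bakhtiari et al., 2026].

Better bounds are possible for $\sigma$-strongly convex and $\beta$-smooth losses; see Table 1, where $\kappa=\beta/\sigma$. Hazan and Levy [2014] obtained $\tilde O(\sqrt T)$ regret using a self-concordant barrier. Ito [2020] made the dependence on $d$ linear, provided that $x^*$ is at distance $r>0$ from the boundary. This agrees with the lower bound of Shamir [2013] up to a factor $\sqrt{\kappa\log T}$.

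**Table 1:** Regret bounds for strongly convex and smooth losses.

| Reference | Regret | Conditions |
|---|---|---|
| Hazan and Levy [2014] | $O(d\sqrt{(\nu+\kappa)T\log T})$ | $\nu$-self-concordant barrier |
| Ito [2020] | $O(d\sqrt{\kappa T\log T}+\frac{d^2\log d}{r^2\sigma})$ | interior comparator |
| Ito [2020] | $O(d^{3/2}\sqrt{\kappa T\log T})$ | any comparator |
| **Theorem 1** | $O(d\sqrt{(\kappa+\log T)T})$ | any comparator, any reference function |
| Shamir [2013] | $\Omega(d\sqrt T)$ | stochastic losses |
| **Theorem 2** | $\Omega(d\sqrt{T\log T})$ | fixed body, fixed $\sigma$, $\kappa\geq2$ |
| **Theorem 3** | $\Omega(d\sqrt{\kappa T})$ | every body, $C\le\kappa\le d$ |

Ito observed that a conjecture on truncated normal distributions would remove the interior assumption at a polylogarithmic price. The Gaussian comparison theorem of Bizeul and Klartag [2025] has since supplied an estimate of the conjectured kind. We therefore regard $\tilde O(d\sqrt{\kappa T})$ as the benchmark, and we go beyond it in two ways.

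(i) *We determine the exact rate.* The minimax regret is $\Theta(d\sqrt{(\kappa+\log T)T})$ in the range given in Corollary 1. The condition number and the logarithm add rather than multiply, which improves Ito's bound even for interior comparators. Neither term can be removed.

(ii) *We need neither smoothness nor strong convexity.* It suffices that $f_t-h$ and $\kappa h-f_t$ be convex for one known convex function $h$, which may have kinks and flat regions.

Like Ito's algorithm, ours runs the continuous multiplicative weight update (MWU) method and explores around its mean. The difference lies in the exploration. In place of an ellipsoid, we take a symmetrized level set of the MWU density and sample from a power of its first Dirichlet eigenfunction. The level set controls the bias for every $h$, and the eigenvalue equation controls the moments of the gradient estimator without logarithmic loss.

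## 2 Related Work

One-point gradient estimation in BCO goes back to Flaxman et al. [2005]. Agarwal et al. [2010] obtained $\tilde O(d\sqrt T)$ regret for unconstrained smooth and strongly convex problems. Our overall scheme, MWU on linear estimates plus a known curvature term, is that of Ito [2020]. The midpoint comparison in Lemma 4 is related to the surrogate losses of Bubeck et al. [2017] and Lattimore [2024]. Relative smoothness and relative strong convexity come from first-order optimization [Bauschke et al., 2017, Lu et al., 2018]. We know of no earlier bandit bound that exploits them.

Our geometric input is a reverse Faber–Krahn inequality. Bizeul and Klartag [2025] proved one up to logarithms, and Colbrook and Stepaniants [2026] removed the logarithms. A version for all isotropic convex bodies appears in [QRH, 2027]. We need a form for the symmetric part of the support of a non-symmetric measure (Lemma 2). We claim no priority for it, but we include a proof from the third-moment bound of Letwin [2026].

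For lower bounds, we follow Shamir [2013] in hiding a sign vector in a localized perturbation. Li et al. [2019] showed that logarithmic factors are necessary for linear bandits with changing action sets. Rajaraman and Han [2026] proved $\Omega(d^{4/3}\sqrt T)$ for general stochastic BCO by hiding the informative actions in a tube. Theorem 3 also uses a narrow hidden region, but ours moves with the player's posterior mean.

## 3 Problem Setting and Assumption

The set $\mathcal K$ is compact and convex with nonempty interior. The player knows $\mathcal K$, $T$, a number $\kappa\ge1$, and a continuous convex *reference function* $h:\mathcal K\to\mathbb R$. Each loss $f_t:\mathcal K\to[-1,1]$ is continuous, and
$$f_t-h\quad\text{and}\quad \kappa h-f_t\quad\text{are convex}.\tag{1}$$

For $h(x)=\sigma\|x\|^2/2$ and $\kappa=\beta/\sigma$, condition (1) describes the $\sigma$-strongly convex and $\beta$-smooth losses. It also covers
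$$f_t(x)=\langle\theta_t,x\rangle+\sum_{i=1}^N w_{t,i}h_i(x),$$
where the $h_i$ are any known convex functions, $N$ is arbitrary, and $\theta_t$ and $w_{t,i}\in[1,\kappa]$ are unknown. Weighted $\ell_1$, hinge and entropy penalties are examples.

The environment may be *adaptive*: $f_t$ may depend on $a_1,\dots,a_{t-1}$ and on the environment's own randomness. As in Ito [2020], performance is measured by $\sup_{x^*\in\mathcal K}\mathbf E[R_T(x^*)]$. The *minimax regret* is the infimum over players of the supremum of this quantity over environments.

Adding an affine function to $h$ does not change (1), and this allows us to assume $|h|\le1$. Indeed, for any admissible loss $f$, the concave function $h-f-1$ lies below the convex function $h$. Some affine $\ell$ lies between them, and then $|h-\ell-1|\le1$.

## 4 Algorithm

### 4.1 Preliminary

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_A=\sqrt{x^\top Ax}$. The unit ball is $\mathbb B$. We put $s_+=\max\{s,0\}$ and $\log_+s=(\log s)_+$. The letters $c,C$ denote positive universal constants that may change between occurrences.

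**Log-concave distributions.** We use the following standard facts.

**Lemma 1.** *Let $X$ have density proportional to $e^{-W}$ on a convex body $L$, with $W$ continuous and convex. Let $\mu$ and $\Sigma$ be its mean and covariance.*

*(a) $\Pr[|\langle v,X-\mu\rangle|>s\|v\|_\Sigma]\le e^{1-s}$ for all $v$ and $s>0$.*

*(b) $\mu+e^{-1}\Sigma^{1/2}\mathbb B\subseteq L$.*

*(c) If $W=0$, then $L\subseteq\mu+\sqrt{d(d+2)}\,\Sigma^{1/2}\mathbb B$.*

*(d) $\mathbf E[W(X)]\le\min W+d$.*

For (a) and (b), see Lovász and Vempala [2007]; for (c), see Kannan et al. [1995]. For (d), normalize so that $W(0)=\min W=0$, and set $W=\infty$ outside $L$. Then $s^d\int e^{-sW}=\int e^{-sW(x/s)}dx$ is nondecreasing in $s$. Differentiating at $s=1$ gives the claim.

**Dirichlet eigenfunctions.** For a convex body $D$, let
$$\lambda(D)=\inf_{\psi\in H_0^1(\operatorname{int}D)\setminus\{0\}}\frac{\int\|\nabla\psi\|^2}{\int\psi^2}.$$
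The minimizer is unique up to scale. It can be taken positive and smooth in the interior, where $-\Delta\psi=\lambda(D)\psi$, and it vanishes continuously on the boundary. It is log-concave [Brascamp and Lieb, 1976].

A distribution is *isotropic* if it has mean zero and identity covariance. The next lemma is proved in Section 8.2.

**Lemma 2.** *If an isotropic log-concave distribution is supported in a convex body $L\subseteq\mathbb R^d$, then $\lambda(L\cap-L)\le Cd$.*

### 4.2 Exploration Distribution

Let $p\propto e^{-W}$ be a distribution as in Lemma 1, with mean $\mu$ and covariance $\Sigma$. For a large universal constant $C_0$, put
$$L_p=\{x\in\operatorname{supp}p: W(x)\le\min W+C_0d\},\qquad D_p=(L_p-\mu)\cap(\mu-L_p).$$
Let $\psi$ be the first eigenfunction of $\Sigma^{-1/2}D_p$, extended by zero. The *exploration density* of $p$ is
$$q_p(v)\propto\psi(\Sigma^{-1/2}v)^{22}.\tag{2}$$
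It is even, since $D_p$ is symmetric. It belongs to $W^{1,1}(\mathbb R^d)$, since $\psi$ is bounded and lies in $H_0^1$.

**Lemma 3.** *If $V\sim q_p$, then $\mathbf E[V]=0$, $\mu+V\in L_p$, and*
$$\mathbf E\|\nabla\log q_p(V)\|_\Sigma^{12}\le Cd^6.$$

*Proof.* The first two claims follow from the definition. For the third, change coordinates so that $p$ is isotropic.

We first show that $\lambda:=\lambda(D_p)\le Cd$. Lemma 1(d) gives $p(L_p)\ge1-1/C_0$. By Lemma 1(a) and Cauchy–Schwarz, conditioning $p$ on $L_p$ changes the first two moments of each unit linear functional by $O(C_0^{-1/2})$. For large $C_0$, the conditioned distribution therefore has mean $m$ with $\|m\|\le1/(4e)$ and covariance $\Sigma'\succeq I/4$.

Put $S=(L_p-m)\cap(m-L_p)$. Comparing Rayleigh quotients and using Lemma 2,
$$\lambda(S)\le4\lambda(\Sigma'^{-1/2}S)\le Cd.$$
Lemma 1(b) gives $-2m\in S$, so $S/2\subseteq m+S\subseteq L_p$. Since $S$ is symmetric, $S/2\subseteq D_p$. Hence $\lambda\le4\lambda(S)\le Cd$.

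Now let $\varphi=-\log\psi$. This function is convex and satisfies $\Delta\varphi=\lambda+\|\nabla\varphi\|^2$. Since $0\preceq\nabla^2\varphi\preceq(\Delta\varphi)I$,
$$0\le\operatorname{div}(\|\nabla\varphi\|^{10}\nabla\varphi)\le11\|\nabla\varphi\|^{10}(\lambda+\|\nabla\varphi\|^2).$$
Integrate against $(\psi^{22}-\varepsilon)_+$, which is Lipschitz with compact support in the interior. With $I_k=\int_{\{\psi^{22}>\varepsilon\}}\|\nabla\varphi\|^k\psi^{22}$, integration by parts gives
$$22I_{12}\le11(\lambda I_{10}+I_{12}).$$
By Hölder's inequality, $I_{12}\le\lambda I_{10}\le\lambda I_{12}^{5/6}I_0^{1/6}$. Thus $I_{12}\le\lambda^6I_0$. Let $\varepsilon\to0$ and use $\nabla\log q_p=-22\nabla\varphi$. □

### 4.3 Continuous Multiplicative Weight Update

Translate $\mathcal K$ so that its centroid is zero. Let $p_0$ be the uniform distribution on $\mathcal K$, with covariance $\Sigma_0$. Set
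$$\Lambda=\kappa+\log_+\frac T{d^2},\qquad\gamma=d\sqrt{\frac\Lambda T},\qquad\tau_t=t+\gamma T,\qquad\eta_t=\sqrt{\frac{\Lambda}{\tau_t}}.\tag{3}$$
Our target is regret $O(\gamma T)$. If $\gamma>1/2$, every player achieves this, and the algorithm plays arbitrarily. From now on $\gamma\le1/2$ and $\mathcal K'=(1-\gamma)\mathcal K$.

---

**Algorithm 1** MWU with eigenfunction exploration

For $t=1,\dots,T$:

1. Put $z_t(x)=\tau_th(x)+\sum_{s<t}\langle\hat g_s,x\rangle$. Let $p_t\propto e^{-\eta_tz_t}$ on $\mathcal K'$, with mean $\mu_t$ and covariance $\Sigma_t$.
2. Draw $V_t\sim q_{p_t}$ and $V_t'\sim q_{p_0}$ independently. Put $u_t=(V_t+\gamma^2V_t')/4$, and let $q_t$ be its density.
3. Play $a_t=\mu_t+u_t$ and observe $f_t(a_t)$.
4. Set $\hat g_t=-\big(f_t(a_t)-h(a_t)\big)\nabla\log q_t(u_t)$.

---

Write $\phi_t=f_t-h$. Let $\mathbf E_t$ denote expectation given the past and $f_t$.

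**Proposition 1.** *The points $\mu_t+V_t$, $\mu_t+\gamma V_t'$, $\mu_t+2u_t$ and $a_t$ belong to $\mathcal K$. Moreover,*
$$\mathbf E_t[\hat g_t]=\mathbf E_t[\nabla\phi_t(a_t)],\qquad\mathbf E_t\|\hat g_t\|_{\Sigma_t}^{12}\le Cd^6,\qquad\mathbf E_t\|\hat g_t\|_{\Sigma_0}^2\le\frac{Cd}{\gamma^4}.\tag{4}$$

*Proof.* Lemma 3 gives $\mu_t+V_t\in\mathcal K'$ and $\mu_t+\gamma V_t'\in(1-\gamma)\mathcal K+\gamma\mathcal K=\mathcal K$. Therefore
$$\mu_t+2u_t=\tfrac12(\mu_t+V_t)+\tfrac\gamma2(\mu_t+\gamma V_t')+\tfrac{1-\gamma}2\mu_t\in\mathcal K.\tag{5}$$
Thus $a_t$ lies in $(\mu_t+\mathcal K)/2$, a compact subset of the interior of $\mathcal K$. The convex function $\phi_t$ is Lipschitz near this set, so integration by parts proves the identity in (4).

Differentiating either factor of the convolution that defines $q_t$ gives
$$\nabla\log q_t(u_t)=4\,\mathbf E_t[\nabla\log q_{p_t}(V_t)\mid u_t]=4\gamma^{-2}\,\mathbf E_t[\nabla\log q_{p_0}(V_t')\mid u_t].$$
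Both moment bounds follow from Jensen's inequality, Lemma 3 and $|\phi_t|\le2$. □

## 5 Regret Analysis

### 5.1 Main Results

**Theorem 1.** *For every convex body $\mathcal K$, every reference function $h$, every environment satisfying (1), and every $x^*\in\mathcal K$, Algorithm 1 satisfies*
$$\mathbf E[R_T(x^*)]\le C\,d\sqrt{\Big(\kappa+\log_+\frac T{d^2}\Big)T}.$$

The lower bounds use ordinary $\sigma$-strongly convex and $\beta$-smooth losses with values in $[-1,1]$, and $\kappa=\beta/\sigma$. For $d\ge2$, let
$$\mathcal K_d=\{(x,y)\in\mathbb R^{d-1}\times\mathbb R:\ \|x\|^{3/2}\le y\le1\}.$$
This body contains a ball of radius $1/3$ and has diameter at most $\sqrt5$.

**Theorem 2.** *Let $d\ge2$, $0<2\sigma\le\beta\le c$ and $T\ge Cd^4/\sigma^8$. For every player on $\mathcal K_d$, there are a fixed sequence of losses and a point $x^*$ such that $\mathbf E[R_T(x^*)]\ge c\,d\sqrt{T\log T}$.*

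**Theorem 3.** *Let $\mathcal K$ contain a ball of radius $r$. Suppose that $\beta\operatorname{diam}(\mathcal K)^2\le1/2$, $C\le\kappa\le d$ and $T\ge\kappa d^2/(\sigma r^2)^2$. For every player, there are an adaptive environment and a point $x^*$ such that $\mathbf E[R_T(x^*)]\ge c\,d\sqrt{\kappa T}$.*

When $\kappa$ is below the constant in Theorem 3, Theorem 2 alone matches Theorem 1. We thus obtain the exact rate.

**Corollary 1.** *Let $2\le\kappa\le d$, $\beta\le c$ and $T\ge Cd^4/\sigma^8$. The minimax regret on $\mathcal K_d$ is*
$$\Theta\Big(d\sqrt{(\kappa+\log T)T}\Big),$$
*with universal constants. So is the supremum of the minimax regret over all convex bodies in $\mathbb R^d$.*

### 5.2 Proof of Theorem 1

We compare the true losses with the estimates $\hat f_t(x)=h(x)+\langle\hat g_t,x\rangle$, and then bound the regret on the estimates.

**Lemma 4.** *For every $x\in\mathcal K$,*
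$$\mathbf E_t[f_t(a_t)]-f_t(x)\le\mathbf E_t[\hat f_t(\mu_t)-\hat f_t(x)]+\frac{C_0\kappa d}{\eta_t\tau_t}+\gamma.$$

*Proof.* We omit the index $t$. The convex function $\phi$ is almost surely differentiable at $a$. Adding its tangent inequalities at $x$ and at $\mu+2u$ gives
$$2\phi(a)\le\phi(x)+\phi(\mu+2u)+\langle\nabla\phi(a),\mu-x\rangle.$$
Since $\mathbf E[u]=0$, convexity gives $\mathbf E[\phi(a)]\ge\phi(\mu)$ and $\mathbf E[h(a)]\le\mathbf E[h(\mu+2u)]$. Together with (4), these yield
$$\mathbf E[f(a)]-f(x)\le\mathbf E[\hat f(\mu)-\hat f(x)]+\mathbf E[f(\mu+2u)-f(\mu)].$$
By (5) and $|f|\le1$, the last term is at most $\frac12\mathbf E[f(\mu+V)-f(\mu)]+\gamma$.

The function $W=\eta z$ differs from $\eta\tau h$ by a linear function. Jensen's inequality for $\kappa h-f$ therefore gives
$$\mathbf E[f(\mu+V)-f(\mu)]\le\kappa\,\mathbf E[h(\mu+V)-h(\mu)]=\frac\kappa{\eta\tau}\mathbf E[W(\mu+V)-W(\mu)].$$
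The last expectation is at most $C_0d$, because $\mu+V\in L_p$. □

**Lemma 5.** *Let $x'$ be independent of the game and uniform on $(1-\gamma)^2x^*+\gamma\mathcal K'\subseteq\mathcal K'$. Then*
$$\sum_{t=1}^T\mathbf E[\hat f_t(\mu_t)-\hat f_t(x')]\le C\gamma T.$$

*Proof.* For $U$ uniform on $\mathcal K'$, define $\Phi_\eta(z)=-\eta^{-1}\log\mathbf E_U[e^{-\eta z(U)}]$. This is nonincreasing in $\eta$. Put $Z_t=\gamma Th+\sum_{s\le t}\hat f_s$, so that $z_t=Z_{t-1}+h$. Then
$$\begin{aligned}
\Phi_{\eta_t}(z_t)-\Phi_{\eta_t}(Z_{t-1})&=\eta_t^{-1}\log\mathbf E_{X\sim p_t}[e^{\eta_th(X)}]\ge h(\mu_t),\\
\Phi_{\eta_t}(Z_t)-\Phi_{\eta_t}(z_t)&=\langle\hat g_t,\mu_t\rangle-s_t,
\end{aligned}$$
where $s_t=\eta_t^{-1}\log\mathbf E_{X\sim p_t}[e^{-\eta_t\langle\hat g_t,X-\mu_t\rangle}]$. Since $\eta_t$ decreases, summation gives
$$\sum_t\big(\hat f_t(\mu_t)-s_t\big)\le\Phi_{\eta_T}(Z_T)-\Phi_{\eta_1}(Z_0).$$
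The range of $x'$ has relative volume $\gamma^d$ in $\mathcal K'$. Restricting the integral to it and using Jensen's inequality gives $\Phi_{\eta_T}(Z_T)\le\mathbf E_{x'}[Z_T(x')]+d\log(1/\gamma)/\eta_T$. As $|h|\le1$, we obtain
$$\sum_t\mathbf E_{x'}[\hat f_t(\mu_t)-\hat f_t(x')]\le2\gamma T+\frac{d\log(1/\gamma)}{\eta_T}+\sum_ts_t.\tag{6}$$

It remains to bound $s_t$. If $\eta_t\|\hat g_t\|_{\Sigma_t}\le1/2$, then Lemma 1(a) and $e^y\le1+y+y^2e^{|y|}$ give $s_t\le C\eta_t\|\hat g_t\|_{\Sigma_t}^2$.

By (3), $\eta_t^2d\le\gamma/d$. So by (4), the opposite event has conditional probability at most $C(\gamma/d)^6$. On that event we use Lemma 1(c):
$$s_t\le\max_{x,y\in\mathcal K}\langle\hat g_t,x-y\rangle\le4d\|\hat g_t\|_{\Sigma_0}.$$
Cauchy–Schwarz and (4) now give
$$\mathbf E_t[s_t]\le C\eta_td+Cd^{3/2}\gamma^{-2}(\gamma/d)^3\le C(\eta_td+\gamma).$$
Finally, $d\sum_t\eta_t\le2\gamma T$. Also $\log(1/\gamma)\le\Lambda/2$ and $\tau_T\le2T$, so $d\log(1/\gamma)/\eta_T\le\gamma T$. Substituting into (6) proves the lemma. □

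*Proof of Theorem 1.* The point $x'$ is a convex combination of $x^*$ and a point of $\mathcal K$, with weight $(1-\gamma)^2$ on $x^*$. Hence $f_t(x')\le f_t(x^*)+4\gamma$. Lemmas 4 and 5 give
$$\mathbf E[R_T(x^*)]\le C\gamma T+\frac{C_0\kappa d}{\sqrt\Lambda}\sum_{t=1}^T\tau_t^{-1/2}\le Cd\sqrt{\Lambda T},$$
since $\kappa\le\Lambda$. □

### 5.3 Proof of Theorem 2

Both lower bounds use the following estimation game. A hidden vector $\omega$ is uniform on $\{\pm m^{-1/2}\}^m$. In each of $n$ rounds, the player acts and observes $S_t(\omega)+\xi_t$, where $|S_t|\le1/2$. The $\xi_t$ are independent, with density $\nu(s)=2\cos^2(\pi s)$ on $[-1/2,1/2]$.

A *record* contains the actions, the observations, and some *hints* about $\omega$ inserted before each round. The player is not shown the hints. The function $S_t$ is determined by the record and $a_t$. Let $\pi_t$ be the posterior of $\omega$ given the record just before $a_t$ is chosen, and let $\bar\omega_t$ be its mean. Conditioning further on $a_t$ does not change this posterior.

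**Lemma 6.** *There is a rule for choosing hints from the current posterior such that, for all $t\le n$:*

*(a) $\|\langle v,\omega-\bar\omega_t\rangle\|_{L^{16}(\pi_t)}\le C\|v\|/\sqrt m$ for every $v$;*

*(b) $\displaystyle\mathbf E\|\bar\omega_t\|^2\le\frac1{100}+\frac Cm\sum_{s=1}^n\mathbf E\Big[\inf_{b\in\mathbb R}\|S_s-b\|_{L^4(\pi_s)}^2\Big]$.*

The proof is in Section 8.3.

For Theorem 2, the environment presses the player against the sharply curved part of the boundary. Increasing the pressure creates a new estimation problem at a finer scale, and there is room for $\Omega(\log T)$ scales.

**Construction.** Put $m=d-1$ and, for a small universal constant $c_1$,
$$\rho=T^{-1/10},\qquad J=\Big\lfloor\frac{\log_4T}{40}\Big\rfloor,\qquad n=\lfloor T/J\rfloor,\qquad\varepsilon=\frac{c_1m}{\sqrt n},\qquad r_j=2^{-j}\sqrt\varepsilon.$$
By the assumption on $T$, we have $J\ge1$ and
$$2^J\sqrt\varepsilon/\rho\le Cd^{1/2}J^{1/4}T^{-11/80}\le Cd^{1/2}T^{-1/8}\le c_2\sigma,\tag{7}$$
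where $c_2$ can be made as small as needed.

Draw independent uniform $\omega_1,\dots,\omega_J\in\{\pm m^{-1/2}\}^m$. Set $\theta_0=\rho e_1$ and $\theta_j=\theta_{j-1}+r_j\omega_j/4$. By (7), any two of these points are within distance $\rho/8$. The comparator is $x^*=(\theta_J,\|\theta_J\|^{3/2})$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,1/2]$ and zero on $[1,\infty)$. Define
$$\begin{aligned}
Q_j(x,y)&=4^j\sqrt\rho\,y+\tfrac{3\sigma}4(\|x\|^2+y^2),\qquad G_j(x)=Q_j(x,\|x\|^{3/2}),\\
v_j(x)&=\chi\big(4\|x-\theta_{j-1}\|/\rho\big)\,(x-\theta_{j-1})/r_j.
\end{aligned}$$
Let $\ell_j$ be the affine function tangent to the convex function $G_j$ at $\theta_{j-1}$. The game has $J$ phases of $n$ rounds each, and in phase $j$ the loss is
$$f_t(x,y)=Q_j(x,y)-\ell_j(x)-\varepsilon\langle v_j(x),\omega_j\rangle+\xi_t.$$
Any remaining rounds use $\frac\sigma2\|\cdot-x^*\|^2$ and contribute nonnegative regret.

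**Admissibility.** The term containing $\omega_j$ has Hessian of norm at most $C2^j\sqrt\varepsilon/\rho\le\sigma/2$, by (7). Hence $\sigma I\preceq\nabla^2f_t\preceq2\sigma I$. Since $4^j\sqrt\rho\le T^{-1/40}$, we also have $|f_t-\xi_t|\le C(T^{-1/40}+\sigma)\le1/2$.

**Loss of the comparator.** On the ball $\|x-\theta_{j-1}\|\le\rho/4$ we have $\rho/2\le\|x\|\le3\rho/2$. The Hessian of $\|x\|^{3/2}$ has eigenvalues between $\frac34\|x\|^{-1/2}$ and $\frac32\|x\|^{-1/2}$. On this ball, therefore, $\frac12 4^jI\preceq\nabla^2G_j\preceq3\cdot4^jI$, and
$$\frac\varepsilon4\frac{\|x-\theta_{j-1}\|^2}{r_j^2}\le G_j(x)-\ell_j(x)\le\frac{3\varepsilon}2\frac{\|x-\theta_{j-1}\|^2}{r_j^2}.\tag{8}$$
We have $v_j(\theta_J)=\frac14\sum_{i\ge j}2^{j-i}\omega_i$. Its expected squared norm is at most $1/12$, and its expected inner product with $\omega_j$ is $1/4$. Thus
$$\mathbf E[f_t(x^*)]\le\varepsilon\big(\tfrac32\cdot\tfrac1{12}-\tfrac14\big)=-\varepsilon/8.$$

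**Loss of the player.** Apply Lemma 6 to phase $j$ with $\omega=\omega_j$, conditionally on all earlier phases and hidden vectors. Write $a_t=(x_t,y_t)$ and $w_t=v_j(x_t)$.

The function $Q_j$ increases in $y\ge0$, and $G_j\ge\ell_j$ everywhere. So (8) gives $f_t(a_t)-\xi_t\ge\varepsilon(\|w_t\|^2/4-\langle w_t,\omega_j\rangle)$. Consequently,
$$\mathbf E[f_t(a_t)]\ge\varepsilon\,\mathbf E\big[\|w_t\|^2/4-\langle w_t,\bar\omega_t\rangle\big]\ge\varepsilon\,\mathbf E\big[\|w_t\|^2/8-2\|\bar\omega_t\|^2\big].$$
Let $N$ be the sum of $\mathbf E\|w_t\|^2$ over the phase. The two parts of Lemma 6 give $\mathbf E\|\bar\omega_t\|^2\le1/100+C\varepsilon^2N/m^2$. For small $c_1$, the player's expected loss in the phase is therefore at least
$$\varepsilon\big(N/8-n/50-2Cc_1^2N\big)\ge-n\varepsilon/50.$$

The total expected regret is at least $Jn\varepsilon/10\ge c\,d\sqrt{T\log T}$. Some realization of the $\omega_j$ and $\xi_t$ gives at least this value, and it fixes the losses and the comparator. □

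### 5.4 Proof of Theorem 3

Put $\delta=3/\kappa$. Then $\delta\ge1/d$, and $\delta$ is at most a small universal constant. We use a steep bowl with a shallow valley leading towards a hidden point $\zeta$.

For $\zeta,y\in\mathbb R^d$, write $b=2\|\zeta\|+\delta$ and $w=b-\|y-2\zeta\|$. Define
$$\Psi_\zeta(y)=\tfrac12w_+^2-(w-b/2)_+^2,\qquad F_\zeta(y)=\tfrac{1+\delta}2\|y\|^2-\Psi_\zeta(y).$$
As a function of $\varrho=\|y-2\zeta\|$, the term $\Psi_\zeta$ equals $b^2/4-\varrho^2/2$ on $[0,b/2]$, equals $(b-\varrho)^2/2$ on $[b/2,b]$, and vanishes afterwards. It is continuously differentiable, and on each piece its Hessian has eigenvalues in $[-1,1]$. Hence $F_\zeta$ is $\delta$-strongly convex and $3$-smooth. For $1/2\le\|\zeta\|\le3/2$ we have $0\le\Psi_\zeta\le4$ and
$$F_\zeta(\zeta)=\delta\big(\|\zeta\|^2/2-\|\zeta\|\big)-\delta^2/4\le-3\delta/8.\tag{9}$$

**Lemma 7.** *Let $m=d$. Let $\pi$ satisfy Lemma 6(a) and have mean $\bar\omega$ with $\|\bar\omega\|\le1/2$. Put $\zeta=\omega-\bar\omega$. For every $y\in\mathbb R^d$,*
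$$\mathbf E_\pi[\Psi_\zeta(y)]\le C\delta^2,\qquad\inf_{a\in\mathbb R}\|\Psi_\zeta(y)-a\|_{L^4(\pi)}\le C\sqrt{\delta^3/d}.$$

*Proof.* Put $s=\min\{1,\|y\|\}$, $\rho=\sqrt{1-\|\bar\omega\|^2}$ and $k(u)=\sqrt{4u^2+\|y\|^2}-2u$. Let $\hat y$ be a unit vector with $y=\|y\|\hat y$.

We have $\|\zeta\|\ge1/2$ and $\|\zeta\|^2=\rho^2-2\langle\zeta,\bar\omega\rangle$. It follows that
$$\big|\|\zeta\|-\rho\big|\le2|\langle\zeta,\bar\omega\rangle|,\qquad\Big|\|y-2\zeta\|-\sqrt{4\|\zeta\|^2+\|y\|^2}\Big|\le4s|\langle\zeta,\hat y\rangle|.$$
Moreover, $|k'(u)|\le2s$ for $u\ge1/2$, and $k(\rho)\ge k(1)\ge s^2/5$. Thus the nonrandom number $w_0=\delta-k(\rho)$ satisfies
$$w_0\le\delta-s^2/5,\qquad|w-w_0|\le sZ/\sqrt d,$$
where $Z=4\sqrt d\,(|\langle\zeta,\hat y\rangle|+|\langle\zeta,\bar\omega\rangle|)$ has $\|Z\|_{L^{16}(\pi)}\le C$.

Maximizing over $s$ gives
$$w\le\delta+5Z^2/(4d)\le\delta(1+2Z^2).$$
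Since $\Psi_\zeta\le w_+^2/2$, this proves the first claim.

If $w$ or $w_0$ is positive, then $s^2/5\le\delta+sZ\sqrt\delta$, and hence $s\le5\sqrt\delta(1+Z)$. In every case, therefore,
$$|w_+^2-(w_0)_+^2|\le C\sqrt{\delta^3/d}\,(1+Z)^4.$$
Finally, $b/2\ge\delta$ gives $(w-b/2)_+^2\le2Z^4/d^2\le2Z^4\sqrt{\delta^3/d}$. The second claim follows with $a=(w_0)_+^2/2$. □

*Proof of Theorem 3.* Translate $\mathcal K$ so that $r\mathbb B\subseteq\mathcal K$. For a small universal constant $c_3$, put
$$\alpha=\frac{c_3d}{\sqrt{T\delta^3}},\qquad l=\sqrt{\alpha\delta/\sigma}.$$
The assumption on $T$ gives $l\le r$. The environment draws $\omega$ with $m=d$, sets $x^*=l\omega$, and maintains the record of Lemma 6. It plays
$$f_t(x)=\alpha F_{\omega-\bar\omega_t}(x/l-\bar\omega_t)+\xi_t$$
until the first round in which $\|\bar\omega_t\|>1/2$. From that round on, it plays $\frac\sigma2\|x-x^*\|^2$, which contributes nonnegative regret.

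Since $\alpha/l^2=\sigma/\delta=\beta/3$, these losses are $\sigma$-strongly convex and $\beta$-smooth. Before the switch, $|f_t-\xi_t|\le\frac\beta3(\operatorname{diam}(\mathcal K)^2+4l^2)\le1/2$. In each round before the switch, (9) and Lemma 7 show that the expected regret given the record is at least
$$\alpha(3\delta/8-C\delta^2)\ge\alpha\delta/4.$$

To bound the probability of a switch, consider the game that uses $S_t=0$ from the switch on. It has the same switching time. In that game, Lemmas 6(b) and 7 give
$$\mathbf E\|\bar\omega_T\|^2\le1/100+CT\alpha^2\delta^3/d^2\le1/8.$$
The posterior means form a martingale, so by Doob's inequality a switch occurs with probability at most $1/2$. The expected regret is thus at least $T\alpha\delta/8\ge c\,d\sqrt{\kappa T}$. Some fixed value of $\omega$ gives at least this value, and for it $x^*$ is nonrandom. □

## 6 Discussion

The two terms of the rate have different origins. The term $\log T$ is the cost of locating the comparator at successively finer scales near the boundary. It is incurred even against a fixed loss sequence and with constant strong convexity. The term $\kappa$ is the cost of exploring a loss that is steeper than its guaranteed curvature.

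For $\kappa>d\ge C$, Theorem 3 can be applied with $d\sigma$ in place of $\beta$. It gives $\Omega(d^{3/2}\sqrt T)$, which the general bound of Bakhtiari et al. [2026] matches up to logarithms. This explains the restriction $\kappa\le d$ in Corollary 1.

Our results have three limitations. First, Ito's algorithm runs in polynomial time, whereas we give no efficient implementation of (2). Second, Theorem 3 uses an adaptive environment. Against fixed loss sequences, our bounds match only when $\kappa=O(\log T)$. Third, Theorem 2 concerns one body, and other bodies may admit a smaller regret.

## 7 Conclusion

For $2\le\kappa\le d$ and polynomially large horizons, the worst-case minimax regret of smooth and strongly convex BCO is $\Theta(d\sqrt{(\kappa+\log T)T})$. The upper bound holds for all comparators and for conditioning relative to any convex function. The main remaining question is whether this exact rate can be attained in polynomial time from a membership oracle.

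## References

A. Agarwal, O. Dekel, and L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. *COLT*, 2010.

A. Bakhtiari, K. Jamieson, T. Lattimore, and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity. *Math. Oper. Res.*, 2017.

P. Bizeul. Optimal $MM^*$ bounds for convex bodies. arXiv:2607.29458, 2026.

P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511, 2025.

H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

S. Bubeck, Y. T. Lee, and R. Eldan. Kernel-based methods for bandit convex optimization. *STOC*, 2017.

Y. Chen and B. Klartag. Digesting the proof of the sharp thin-shell inequality. arXiv:2607.23307, 2026.

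M. Colbrook and G. Stepaniants. An affine reverse Faber–Krahn inequality via information decay. arXiv:2611.02279, 2026.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

A. Flaxman, A. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting. *SODA*, 2005.

E. Hazan and K. Levy. Bandit convex optimization: towards tight bounds. *NeurIPS*, 2014.

S. Ito. An optimal algorithm for bandit convex optimization with strongly-convex and smooth loss. *AISTATS*, 2020.

R. Kannan, L. Lovász, and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*, 1995.

T. Lattimore. Bandit convex optimisation. arXiv:2402.06535, 2024.

J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. IHP Probab. Stat.*, 2013.

B. Letwin. The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164, 2026.

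Y. Li, Y. Wang, and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*, 2019.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.

H. Lu, R. Freund, and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*, 2018.

V. Milman and A. Pajor. Entropy and asymptotic geometry of non-symmetric convex bodies. *Adv. Math.*, 2000.

[QRH] A quantitative reverse Hargé inequality and applications in convex geometry. arXiv:2612.43060, 2027.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

N. Rajaraman and Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.

O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.

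## 8 Appendix

### 8.1 Auxiliary Lemma

Every isotropic log-concave vector $X$ satisfies
$$\big\|\mathbf E[\langle X,v\rangle XX^\top]\big\|_F^2\le8\|v\|^2\qquad(v\in\mathbb R^d).\tag{10}$$
This is due to Letwin [2026], building on Chen and Klartag [2026]; see also Bizeul [2026, Corollary A.4].

The next lemma uses the stochastic localization of Eldan [2013]. The idea of letting its barycenter imitate Brownian motion is from Bizeul and Klartag [2025]. Below, $B$ is a standard Brownian motion in $\mathbb R^d$, and $L$ is a convex body supporting an isotropic log-concave density $p$.

**Lemma 8.** *Let $w>0$, and let $H$ be a bounded, progressively measurable $d\times d$ matrix process. There is a continuous adapted matrix process $M$ with $\|M_t\|\le1$ such that*
$$\int_0^t(I-M_s)H_s\,dB_s\in wL,\qquad\mathbf E\|M_t\|_F^2\le\frac5{w^2}\,\mathbf E\int_0^t\|H_s\|_F^2\,ds.$$

*Proof.* Let $m_t$ and $A_t$ be the mean and covariance of $\tilde p_t(x)\propto e^{\langle\theta_t,x\rangle-x^\top Q_tx/2}p(x)$, where $\theta_0=0$, $Q_0=0$, and
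$$\Gamma_t=\frac2w(I+A_t)^{-1}H_t,\qquad d\theta_t=\Gamma_tdB_t+\Gamma_t\Gamma_t^\top m_t\,dt,\qquad dQ_t=\Gamma_t\Gamma_t^\top dt.$$
Since $L$ is compact, the coefficients are bounded and Lipschitz in $(\theta,Q)$, so a solution exists for all time. Each $\tilde p_t$ is log-concave, and $A_t\succ0$.

Itô's formula gives $d\tilde p_t(x)=\tilde p_t(x)\langle x-m_t,\Gamma_tdB_t\rangle$. Omitting the time index, we get
$$dm=A\Gamma\,dB,\qquad dA=\sum_iN_i\,dB^{(i)}-A\Gamma\Gamma^\top A\,dt,$$
where $N_i=\int\langle x-m,\Gamma e_i\rangle(x-m)(x-m)^\top\tilde p(x)\,dx$.

Set $M=(I-A)(I+A)^{-1}$. Then $\|M\|\le1$ and $w\,dm=(I-M)H\,dB$. Since $m_0=0$ and $m_t\in L$, the first claim follows.

For the second, consider
$$P(A)=-\log\det(I-M^2)=2\log\det(I+A)-\log\det A-d\log4.$$
It satisfies $P(I)=0$ and $P(A)\ge\|M\|_F^2$. Its derivatives satisfy
$$\nabla P=-MA^{-1},\qquad\nabla^2P[N,N]\le\|A^{-1/2}NA^{-1/2}\|_F^2.$$
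By (10), $\|A^{-1/2}N_iA^{-1/2}\|_F^2\le8\|A^{1/2}\Gamma e_i\|^2$. The drift of $P(A_t)$ is therefore at most
$$\operatorname{tr}(\Gamma^\top AM\Gamma)+4\operatorname{tr}(\Gamma^\top A\Gamma)\le5\operatorname{tr}(\Gamma^\top A\Gamma)\le5w^{-2}\|H\|_F^2,$$
where we used $4A(I+A)^{-2}\preceq I$. Stopping the local martingale part and applying Fatou's lemma completes the proof. □

### 8.2 Proof of Lemma 2

Fix an integer $S\ge1$. We first construct an adapted drift $u$ such that $Y_t=B_t+\int_0^tu_s\,ds$ satisfies, for $t\le S$,
$$Y_t\in4L,\qquad\mathbf E[Y_t]=0,\qquad\mathbf E\int_0^S\|u_s\|^2ds\le1280\,dS.\tag{11}$$

**Decomposing the Brownian motion.** Put $w_j=2^{-j}$, $\delta_j=4^{-j}/80$ and $H^0=I$. Given $H^j$ with $\|H^j\|\le1$, cut $[0,S]$ into intervals of length $\delta_j$. Apply Lemma 8 afresh on each interval, with $w=w_j$ and $H=H^j$. Call the resulting process $M^j$, and set $H^{j+1}=M^jH^j$.

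Then $\|H^{j+1}\|\le1$ and $\|H^{j+1}\|_F\le\|M^j\|_F$. So the energies $\mathcal E_j=\mathbf E\int_0^S\|H^j_s\|_F^2\,ds$ satisfy
$$\mathcal E_{j+1}\le5w_j^{-2}\delta_j\mathcal E_j=\mathcal E_j/16,$$
and hence $\mathcal E_j\le16^{-j}dS$.

Let $N^j_t=\int_0^t(H_s^j-H_s^{j+1})\,dB_s$. Within each interval of level $j$, its increment from the left endpoint lies in $w_jL$. Define $u^j$ to be zero on the first interval. On each later interval, let it be $-1/\delta_j$ times the increment of $N^j$ over the preceding interval.

Then $N_t^j+\int_0^tu_s^j\,ds$ is the current increment plus a fraction of the preceding one. It has mean zero, and it lies in $2w_jL$ because $0\in L$. By Itô's isometry,
$$\mathbf E\int_0^S\|u_s^j\|^2ds\le4\mathcal E_j/\delta_j\le320\cdot4^{-j}dS.$$
Thus $u=\sum_ju^j$ converges in $L^2$. Also $\sum_jN_t^j=B_t$ in $L^2$, since $\mathcal E_j\to0$. As $\sum_j2w_j=4$, we obtain (11).

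**Symmetrization.** We use the rotation argument of Milman and Pajor [2000]. Fix times $0<t_1<\dots<t_k\le S$. Let $\mathcal G$ be the law of $(B_{t_i})_i$, and let $Z,Z'$ be independent copies of $(Y_{t_i})_i$.

The relative entropy of a drifted Brownian motion with respect to Wiener measure is at most half the expected energy of the drift [Lehec, 2013, Proposition 1]. Hence $\mathrm{KL}(Z\,\|\,\mathcal G)\le640\,dS$.

Put $U=(Z+Z')/\sqrt2$, $U'=(Z-Z')/\sqrt2$, and
$$g(x)=\mathcal G\{y:\ x+y,\ x-y\in(4\sqrt2L)^k\}.$$
The function $g$ is log-concave by Prékopa's theorem. Given $U$, the vector $U'$ lies in the set that defines $g(U)$. Rotation invariance of $\mathcal G\otimes\mathcal G$, the chain rule, and Jensen's inequality with $\mathbf E[U]=0$ give
$$1280\,dS\ge\mathrm{KL}\big((U,U')\,\|\,\mathcal G\otimes\mathcal G\big)\ge\mathbf E[-\log g(U)]\ge-\log g(0).$$
Refining the grid of times yields
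$$\Pr\big[B_t\in4\sqrt2(L\cap-L)\text{ for all }t\le S\big]\ge e^{-1280dS}.$$
This set lies in the interior of $D=6(L\cap-L)$. The probability that Brownian motion stays in that interior up to time $S$ is $e^{-\lambda(D)S/2+o(S)}$. Letting $S\to\infty$ gives $\lambda(D)\le2560d$. Therefore $\lambda(L\cap-L)=36\lambda(D)\le Cd$. □

### 8.3 Proof of Lemma 6

The hints remove heavy tails from the posterior, in the spirit of conditioning arguments such as that of Raghavendra and Tan [2012]. Let $\mathsf H(p)$ be the binary entropy in nats; it satisfies $\mathsf H(p)\le p\log(e/p)$.

Suppose the current posterior $\pi$ has a set $E$ with $p=\pi(E)\in(0,1)$ and
$$p\,\big\|\mathbf E_\pi[\omega\mid E]-\mathbf E_\pi[\omega]\big\|^2>\frac{200}m\mathsf H(p).\tag{12}$$
Take the first such set in a fixed order, append $\mathbf 1\{\omega\in E\}$ to the record, and repeat. Each hint shrinks the finite support of the posterior, so this process stops.

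(a) For a unit vector $v$ and $s>0$, let $E=\{\langle v,\omega-\bar\omega_t\rangle\ge s\}$ and $p=\pi_t(E)<1$. If $p>0$, the failure of (12) gives $s^2\le(200/m)\log(e/p)$. Hence $p\le e^{1-ms^2/200}$, and integrating this tail bound proves (a).

(b) The posterior means along the record form a martingale in the unit ball that starts at zero. Their expected squared increments therefore sum to at most one. A hint carries information $\mathsf H(p)$, and its expected squared increment is at least the left side of (12). All hints together thus carry expected information at most $m/200$. The actions carry none.

Now consider an observation. Let $b\in[-1/2,1/2]$ attain the infimum in (b), and put $S=S_t(\omega)-b$, so that $|S|\le1$. If $S=0$ almost surely, the observation carries no information. Otherwise, set
$$\epsilon=\tfrac12\|S\|_{L^4(\pi_t)}^2,\qquad q=(1-\epsilon)\nu+\tfrac\epsilon4\mathbf 1_{[-2,2]}.$$
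The derivative $\nu'$ is Lipschitz on $\mathbb R$, and $\int\nu'^2/\nu<\infty$. In particular, $|\nu(x-S)-q(x)|\le|S\nu'(x)|+C(S^2+\epsilon)$. The information in the observation is at most
$$\mathbf E_{\pi_t}\mathrm{KL}\big(\nu(\cdot-S)\,\|\,q\big)\le\mathbf E_{\pi_t}\int_{-2}^2\frac{(\nu(x-S)-q(x))^2}{q(x)}dx\le C\,\mathbf E_{\pi_t}\Big[S^2+\frac{S^4}\epsilon+\epsilon\Big]\le C\|S\|_{L^4(\pi_t)}^2.$$

Finally, the prior $\pi_0$ satisfies $\mathbf E[e^{\langle v,\omega\rangle}]\le e^{\|v\|^2/(2m)}$. The variational formula for relative entropy, with $v=m\bar\omega_t$, gives
$$\|\bar\omega_t\|^2\le\frac2m\mathrm{KL}(\pi_t\,\|\,\pi_0).$$
The expectation of this relative entropy is the mutual information between $\omega$ and the record. Adding the contributions of the hints and the observations by the chain rule proves (b). □
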